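# BLIND SOURCE SEPARATION VIA A FIXED LIST OF EIGENVALUE PROBLEMS: OPTIMAL LENGTH VERSUS EIGENVALUE GAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider $n\ge2$ orthogonally mixed, uncorrelated sources with distinct autocorrelation profiles on $L\ge2$ delays. Almost every linear combination of the $L$ covariance matrices separates them, but the exceptional weights depend on the unknown sources. We study the shortest list of weight vectors, fixed in advance, that contains a separating vector for every such family. Its length is exactly $L(n-1)$, and an optimal list is given explicitly. If a relative eigenvalue gap above $\eta/(n^2\sqrt L)$ is required, with $0<\eta\le1/2$, the optimal length is $nL(1+\log n/\log(1/\eta))$ up to absolute constant factors. For $n\ge4$ and $1/2\le\eta\le\sqrt L$ it has order $e^{\Theta(\eta^2)}nL\log n$. No list guarantees a relative gap of larger order than $n^{-2}$. The lists with prescribed gaps are drawn at random once. The lower bounds hold for all fixed lists.

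## 1. INTRODUCTION

Sources with temporal structure can be recovered from their mixtures by diagonalizing several time-delayed covariance matrices [2]. Georgiev and Cichocki [1] reduced this task to one symmetric eigenvalue decomposition (EVD).

Their setting is as follows. After orthogonalization, the observations supply $L$ symmetric matrices
$$R_l=A\,\mathrm{diag}(r_1(l),\dots,r_n(l))\,A^T,\qquad l=1,\dots,L, \tag{1}$$
where the mixing matrix $A$ is orthogonal. The statistics may have second or higher even order, and our $L$ counts all delay tuples in use. We call $r_i\in\mathbb R^L$ the *profile* of source $i$. Condition (DAF) of [1], assumed throughout, says that the profiles are distinct. The matrix $Z(b)=\sum_l b(l)R_l$ has eigenvalues $\langle b,r_i\rangle$. Theorem 1 of [1] states that they are distinct for an open set of weights $b$ of full measure, and that an EVD of $Z(b)$ then yields $A$.

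That set depends on the sources, and the theorem gives no estimate of the gaps. He and Kressner [3] obtained estimates for random weights. For each fixed family, their analysis gives a relative gap above $\eta/(n^2\sqrt L)$ with failure probability $O(\eta)$. The standard guarantee for all families at once uses a list of $(L-1)\binom n2+1$ vectors on the moment curve, as in Rouillier [4]. The same count of pairs is used by Bouzidi et al. [5] and, for commuting matrices, by Koiran and Skomra [6]. Dimension counting, in the manner of Heintz and Schnorr [7] or Dym and Gortler [8], gives generic lists of length $O(nL)$, but no gap estimate and no lower bound.

Theorem 1 below strengthens the theorem of [1] to a guarantee that is uniform over the sources, with matching upper and lower bounds. In particular, the gap that a random vector gives for one family can be secured for all families with $\Theta(nL\log n)$ vectors, and with no fewer.

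The hardest part is the lower bound, uniformly in $L$. Its closest predecessor known to us is a one-dimensional problem on additive bases, posed by Erdős and Newman [9] and studied by Alon, Bukh and Sudakov [10], where a logarithmic saving also occurs. The combs in Section 4 were suggested by the universal sets of [10]. Other borrowed tools are credited where they are used.

## 2. SEPARATION FROM A FIXED LIST

We write $|\cdot|$ for the Euclidean norm, and $c,C$ for positive absolute constants that may change from line to line. Throughout, $n,L\ge2$ and $\nu=L(n-1)$.

For $b\ne0$ and a finite set $X\subset\mathbb R^L$, define the *relative gap*
$$\mathrm{gap}(b,X)=\min_{x,y\in X,\ x\ne y}\frac{|\langle b,x-y\rangle|}{|b|\,|x-y|}.$$
We say that $X$ *defeats* $b$ at level $\gamma$ if $\mathrm{gap}(b,X)\le\gamma$. Adding points to $X$ preserves this property.

A list of nonzero vectors is *$(n,\gamma)$-universal* if no $n$-point set defeats all its members at level $\gamma$. Let $K^*(n,L,\gamma)$ be the least length of such a list, or $\infty$ if there is none. List members may be normalized to unit length.

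**Algorithm Outline: Separation from a List**

1. For each unit vector $b$ of the list, form a symmetric estimate $\hat Z(b)$ of $Z(b)$.
2. Select the estimate whose smallest eigenvalue spacing is largest.
3. Return its orthogonal matrix of eigenvectors $U$.

**Lemma 1** *Assume (1) and (DAF), and let the list be $(n,\gamma)$-universal. With exact data, $U=A$ up to the order and signs of the columns. Let also $\gamma>0$ and $\delta=\min_{i\ne j}|r_i-r_j|$. If all estimates have spectral-norm error at most $\epsilon\le\gamma\delta/6$, then the sine of the angle between corresponding columns of $U$ and $A$ is at most $2\epsilon/(\gamma\delta)$.*

**Proof.** Some $Z(b)$ has all spacings above $\gamma\delta$, which proves the first claim. By Weyl's inequality, the selected estimate has spacings above $\gamma\delta-2\epsilon$. Let $a$ be a column of $A$, with eigenvalue $\mu$ for the selected $b$. Then $|(\hat Z(b)-\mu I)a|\le\epsilon$. All eigenvalues of $\hat Z(b)$, except the one in the same sorted position as $\mu$, are at distance at least $\gamma\delta-3\epsilon$ from $\mu$. The sine is therefore at most $\epsilon/(\gamma\delta-3\epsilon)$. ∎

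**Remark 1** Up to scaling, which preserves the relative gap, every $n$-point set consists of profiles of actual sources. For small $t>0$, take independent Gaussian processes with spectral densities $1+2t\sum_l r_i(l)\cos l\vartheta$. Their autocorrelations at delays $1,\dots,L$ are $tr_i$. Thus our lower bounds hold already for second order statistics.

## 3. OPTIMAL LENGTH OF A UNIVERSAL LIST

**Lemma 2** *Any $K$ vectors are defeated at level $0$ by a set of at most $\lfloor K/L\rfloor+2$ points.*

**Proof.** Start with $\{0,v\}$, where $v\ne0$ is orthogonal to $\min(K,L-1)$ of the vectors. Take $L$ surviving vectors, or all survivors if fewer remain. If they do not span $\mathbb R^L$, add a nonzero point orthogonal to them.

Otherwise they form a basis $b_1,\dots,b_L$. Add the point $x$ with $\langle b_1,x\rangle=\langle b_1,v\rangle$ and $\langle b_j,x\rangle=0$ for $j\ge2$. No survivor is orthogonal to $v$, so $x\notin\{0,v\}$, and all $L$ vectors are defeated. Repeat until none survives. ∎

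The next lemma is the double sampling argument of [12], with unequal sample sizes as in [13]. Random unit vectors are independent and uniformly distributed.

**Lemma 3** *Let $M\ge K\ge\nu$ and $0<x<1$. Suppose that each $n$-point set, with probability at least $1/2$, defeats at level $\gamma$ at most $xM-K$ of $M-K$ random unit vectors. Then $K$ random unit vectors fail to be $(n,\gamma)$-universal with probability at most $2(50Mn^2/\nu)^\nu x^K$.*

**Proof.** Draw $M$ vectors. Let $F$ be the event that some $n$-point set defeats the first $K$ of them and at most $xM$ in total. Conditioning on the first $K$ vectors shows that the failure probability is at most $2\Pr(F)$.

Translate so that $r_n=0$. The defeated subset is determined by the signs of the $M\binom n2$ quadratics
$$\langle b_k,r_i-r_j\rangle^2-\gamma^2|r_i-r_j|^2$$
in $\nu$ variables. Any $m\ge\nu\ge2$ polynomials of degree at most two have at most $(100m/\nu)^\nu$ sign patterns [14, Theorem 6.2.1]. Under a random permutation of the sample, a given subset of size at most $xM$ contains the first $K$ vectors with probability at most $x^K$. A union bound finishes the proof. ∎

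**Theorem 1** *Let $n,L\ge2$.*

*(a) $K^*(n,L,0)=L(n-1)$. Almost every list of this length is $(n,0)$-universal. So is every list of this length whose entries are square roots of pairwise distinct primes.*

*(b) If $\gamma=\eta/(n^2\sqrt L)$ and $0<\eta\le1/2$, then*
$$c\,nL\Big(1+\frac{\log n}{\log(1/\eta)}\Big)\le K^*(n,L,\gamma)\le\Big\lceil L(n-1)\Big(1+\frac{C\log n}{\log(1/\eta)}\Big)\Big\rceil .$$

*(c) If $n\ge4$, $\gamma=\eta/(n^2\sqrt L)$ and $1/2\le\eta\le\sqrt L$, then*
$$c\,e^{c\eta^2}nL\log n\le K^*(n,L,\gamma)\le\lceil Ce^{C\eta^2}nL\log n\rceil .$$
*If $n\ge4$ and $\gamma\ge C/n^2$, there is no universal list.*

*In (b) and (c), a random list whose length is the upper bound is universal with probability at least $1-2^{-\nu}$.*

**Proof.** (a) Lemma 2 gives $K^*\ge\nu$. A list $b_1,\dots,b_\nu$ fails precisely when, for some choice of pairs $i_k\ne j_k$, the system
$$\langle b_k,r_{i_k}-r_{j_k}\rangle=0,\qquad k=1,\dots,\nu, \tag{2}$$
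has a solution with distinct $r_i$.

Fix the pairs, and normalize $r_n=0$ and $\sum|r_i|^2=1$. The configurations form a manifold of dimension $\nu-1$, and each configuration confines every $b_k$ to a hyperplane. The solutions $(r,b)$ therefore form a manifold of dimension $\nu-1+\nu(L-1)=\nu L-1$. Its projection to the space $\mathbb R^{\nu L}$ of lists has measure zero. Hence almost every list is universal.

A real vector space is not a finite union of proper subspaces. So (2) has a solution with distinct points if and only if, for every $i<j$, appending the equations $r_i=r_j$ increases its rank. Universality thus depends only on which minors of finitely many matrices vanish.

Each $b_k$ occurs linearly in one row. Every minor is therefore an integer polynomial of degree at most one in each entry of the list. Square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ [15]. Hence, at a list of square roots of distinct primes, only the identically zero minors vanish. The same is true at almost every list, so the explicit list is universal.

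(b) The lower bound follows from (a) and Theorem 2 in Section 4.

For a random unit vector $b$ and a fixed unit vector $v$, we have $\Pr(|\langle b,v\rangle|\le\gamma)\le\gamma\sqrt{2L/\pi}$ [3, Lemma 3]. So a fixed $n$-point set defeats $b$ with probability at most $0.4\eta$. By Markov's inequality, Lemma 3 applies with $M=\lceil K/\eta\rceil\le1.5K/\eta$ and $x=1.8\eta$. Writing $K=k\nu$, the failure probability is at most
$$2\big[135\,k\,n^2(1.8\eta)^{k-1}\big]^\nu .$$
Since $1.8\eta\le\eta^{1/7}\le(\eta/2)^{1/14}$, the bracket is at most $Cn^2\eta^{(k-1)/14}$. This is at most $1/4$ once $k-1$ exceeds a sufficiently large constant times $\log n/\log(1/\eta)$.

(c) For the upper bound we use Bang's sign maximization [16]. Fix an $n$-point set $X$, and let $v_e$ be its $\binom n2$ unit difference vectors, one for each pair. Put $w=5\eta/n^2$ and $W=w\binom n2\le2.5\eta$. For $g\in\mathbb R^L$, let $s(g)=w\sum_e\sigma_ev_e$ maximize $|g+s|$ over the signs $\sigma_e=\pm1$, with ties broken in a fixed order. Put $\Phi(g)=g+s(g)$.

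Flipping one sign shows that $|\langle\Phi(g),v_e\rangle|\ge w$ for every $e$. Maximality also gives $\langle g-g',s(g)-s(g')\rangle\ge0$, so $\Phi$ is injective. It is a translation on each of finitely many measurable pieces.

By Markov's inequality, the set
$$\Omega=\Big\{g:\ |g|\le2\sqrt L,\ \ w\sum_e|\langle g,v_e\rangle|\le4W\Big\}$$
has standard Gaussian measure at least $1/2$. Comparing densities, $\Phi(\Omega)$ has measure at least $\frac12e^{-4W-W^2/2}$. Its points have norm at most $4.5\sqrt L$, so their relative gap exceeds $\gamma$. Thus a random unit vector survives $X$ with probability at least $\alpha=e^{-C\eta^2}$.

If $\alpha K\ge8$, Chebyshev's inequality allows $M=2K$ and $x=1-\alpha/4$ in Lemma 3. For $K=k\nu$, the failure probability is at most $2[100kn^2e^{-\alpha k/4}]^\nu$. It suffices to take $k\ge C\alpha^{-1}\log(n/\alpha)$, which proves the upper bound.

For the lower bound, fix a plane $E$ with orthonormal coordinates, and let $b_E$ be the projection of $b$ onto $E$. If $n\ge16$, put $m=\lfloor(n-4)/12\rfloor$. Let $X_0$ consist of the points $(1,i/m)$ with $|i|\le m$, the points $(0,j/m^2)$ with $0\le j<m$, and their images under exchange of coordinates. It has at most $6m+2\le n/2$ points.

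Every unit $b$ is orthogonal to some $(1,t)$ or $(t,1)$ in $E$ with $|t|\le1$. Rounding $t$ to a multiple of $m^{-2}$ gives
$$\mathrm{gap}(b,X_0)\le C|b_E|/n^2. \tag{3}$$
If $4\le n<16$, any two distinct points of $E$ satisfy (3). This proves the nonexistence claim.

Now take $E$ uniformly at random. For $L\ge3$,
$$\Pr(|b_E|^2>t/L)=(1-t/L)_+^{(L-2)/2}\le2e^{-t/6},$$
and the last bound also holds for $L=2$. By (3), some plane leaves at most $2e^{-c\eta^2}K$ survivors of a list of length $K$. If the list is $(n,\gamma)$-universal, these survivors are $(\lceil n/2\rceil,\gamma)$-universal. Part (b), with $\lceil n/2\rceil$ sources and parameter $1/8$, shows that they number at least $cnL\log n$. ∎

**Remark 2** Taking $\eta=n^{-C}$ in (b), then rounding and rescaling, gives an $(n,0)$-universal list of $2L(n-1)$ integer vectors with $O(\log(nL))$ bits per entry.

**Remark 3** The lower bounds concern lists fixed in advance. They do not restrict methods that adapt the weights to the data [1, Section 4] or split the space recursively [11].

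## 4. A MULTISCALE CONSTRUCTION WHICH DEFEATS EVERY SHORT LIST

In Lemma 2, one point defeats about $L$ vectors. At a positive level, the same point can be moved repeatedly on finer scales and defeat further vectors each time.

**Theorem 2** *There is an absolute constant $c_2>0$ with the following property. If $n,L\ge2$, $0<\eta\le1/2$ and $K\le c_2nL\log n/\log(1/\eta)$, then every list of length $K$ is defeated at level $\eta/(n^2\sqrt L)$ by some $n$-point set.*

The proof uses three lemmas. The first adapts the constrained random walk of Lovett and Meka [17].

**Lemma 4** *Let $v_1,\dots,v_m$ be unit vectors with Gram matrix $G$, and let $|e_k|\le1$. There is a random vector $\Delta$ with $E\Delta=0$ and $E\Delta\Delta^T\preceq6I$ such that the number $H$ of indices with $\langle v_k,\Delta\rangle=e_k$ satisfies $EH\ge m^2/(16\|G\|_F^2)$.*

**Proof.** Let $B_t$ be a standard Brownian motion. Starting from zero, run $d\Delta_t=(I-\Pi_t)\,dB_t$, where $\Pi_t$ projects onto the span of those $v_k$ whose equations are already satisfied. Satisfied equations remain satisfied, so $\Pi_t$ changes at most $m$ times. The vector $\Delta=\Delta_6$ has the required mean and covariance.

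Suppose $|\Pi_6v_k|^2\le1/2$. Then the martingale $\langle v_k,\Delta_t\rangle$ has accumulated quadratic variation at least $3$ without reaching $e_k$. A continuous martingale is a Brownian motion run on the clock of its quadratic variation (the Dambis–Dubins–Schwarz theorem). By the reflection principle, this event has probability at most $2/\sqrt{6\pi}<1/2$. Hence
$$\frac m4\le E\,\mathrm{tr}\Big(\Pi_6\sum_kv_kv_k^T\Big)\le\|G\|_F\,E\sqrt H,$$
because $\Pi_6$ has rank at most $H$. Finally, $EH\ge(E\sqrt H)^2$. ∎

Distances and diameters of sets of unit vectors now refer to $d(u,v)=\min(|u-v|,|u+v|)$.

**Lemma 5** *There are absolute constants $\omega_0,\theta_0,C>0$ with the following property. Let $T$ be symmetric with $\|T\|_F=1$. Consider $N$ groups of equal size and diameter at most $\rho$, consisting of unit vectors $u$ with $|Tu|^2\le3/4$. Let $v_k$ be a member of group $k$. Let $P,\lambda,f$ be positive integers, and let $0<q\le1$, $0<\beta\le1/2$, $0<\omega\le\omega_0$, $\tau>0$. Assume*
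$$P\lambda q\omega\le\omega_0,\qquad f\tau\le\rho\le\omega\beta^\lambda, \tag{4}$$
$$\sum_{k\ne k'}\langle v_k,v_{k'}\rangle^2\Big(\frac1{P\lambda}+q\min\Big\{1,\frac{\omega}{d(v_k,v_{k'})}\Big\}\Big)\le31N. \tag{5}$$
*Then there is a set $X$ of at most $C(Pf+\beta/(Pqf\tau))$ points such that a fraction at least $\theta_0$ of all group members $u$ satisfy*
$$|\langle u,w\rangle|\le C\tau|Tw|\quad\text{for some nonzero }w\in X-X. \tag{6}$$

**Proof.** We choose absolute constants in this order: $\varepsilon$ small, $R$ large, and $\omega_0\le\varepsilon$ small.

*Step 1: assignment.* Choose an integer $a\ge1$ with $\mu=P\lambda aq\omega\in[\varepsilon/2,\varepsilon]$. Take independent standard Gaussian vectors $z$, $g_i$ and $y_{sl}$, for $i\le P$, $s\le\lambda$ and $l\le a$. To the *slot* $(i,s,l)$ attach $\xi=g_i-y_{sl}$.

Group $k$ *applies* to this slot if $|\langle v_k,z\rangle|\le2$, $|\langle v_k,\xi\rangle|\le\omega$, and a coin with success probability $q$ succeeds. There is an independent coin for each group and slot. An application has probability between $cq\omega$ and $Cq\omega$.

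For different slots, the variables $\langle v_k,\xi\rangle$ and $\langle v_{k'},\xi'\rangle$ have variance $2$ and covariance in $[-1,1]$. Two such applications have joint probability at most $Cq^2\omega^2$, even if $k=k'$.

For one slot and $k\ne k'$, the conditional variance of $\langle v_{k'},\xi\rangle$ given $\langle v_k,\xi\rangle$ is at least $d(v_k,v_{k'})^2$. The joint probability is then at most $Cq^2\omega\min\{1,\omega/d(v_k,v_{k'})\}$.

Call a group *assigned* if it applies to exactly one slot. This has probability at least $c\mu-C\mu^2$, which is bounded below by a positive constant for small fixed $\varepsilon$. Batch $(i,s)$ consists of the vectors $v_k$ of the groups assigned to slots $(i,s,\cdot)$. Denote its size by $m_{is}$ and its Gram matrix by $G_{is}$. The estimates above and (5) give
$$E\sum_{i,s}m_{is}\ge cN,\qquad E\sum_{i,s}\|G_{is}\|_F^2\le CN. \tag{7}$$

*Step 2: motion.* Put $h_s=\omega\beta^{s-1}$, and start with $x_i=g_i$. In round $s=1,\dots,\lambda$, each group assigned to $(i,s,l)$ asks that $\langle v_k,x_i-y_{sl}\rangle$ be moved to the nearest integer multiple of $h_s\langle v_k,z\rangle$. The required change is at most $h_s$. Move $x_i$ by a vector $\Delta_{is}$ from Lemma 4, applied at scale $h_s$ to batch $(i,s)$ with fresh randomness. Empty batches cause no motion.

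Call a group *hit* if its request is met in its round. By (7) and Cauchy–Schwarz, the expected number of hit groups is at least
$$\frac{(E\sum m_{is})^2}{16\,E\sum\|G_{is}\|_F^2}\ge2\theta_0N,$$
where $\theta_0>0$ does not depend on $R$. Given the data of Step 1, the $\Delta_{is}$ are martingale differences in $s$. So any sum of consecutive ones beginning at round $s$ has covariance at most $8h_s^2I$.

*Step 3: exceptional events.* Fix a slot $(i,s,l)$ and a member $u$ of group $k$. Write $v=v_k$, and choose the sign of $u$ so that $|u-v|\le\rho$. Let $D'$ be the displacement of $x_i$ through round $s$, let $D''$ be its later displacement, and put $D_i=D'+D''$. Conditional on the application of the group to this slot, the following hold except with probability $O(1/R)$:
$$\begin{gathered}
|T\xi|\ge2/R,\quad |Tz|\le R,\quad |\langle v,z\rangle|\ge1/R,\quad 1/R\le|\langle u,z\rangle|\le R,\\
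|\langle u-v,\xi\rangle|,\ |\langle u-v,z\rangle|,\ |\langle u-v,D_i\rangle|\le R\rho,\\
|TD_i|,\ |\langle v,D'\rangle|\le R\omega,\qquad |\langle v,D''\rangle|\le Rh_{s+1}.
\end{gathered} \tag{8}$$

Indeed, the conditioning at most doubles the density of $z$. It confines $\langle v,\xi\rangle$ to $[-\omega,\omega]$ and leaves the component of $\xi$ orthogonal to $v$ unchanged. Every bound except the first follows from Chebyshev's inequality or the boundedness of the normal density.

For the first bound, fix $\langle v,\xi\rangle$. Then $T\xi$ is Gaussian with total variance $2(1-|Tv|^2)\ge1/2$. A Gaussian vector $Y$ with any mean and covariance eigenvalues $\sigma_j^2$ satisfies
$$Ee^{-t|Y|^2}\le\prod_j(1+2t\sigma_j^2)^{-1/2}\le\Big(1+2t\sum_j\sigma_j^2\Big)^{-1/2}.$$
Taking $t=R^2$ gives $\Pr(|T\xi|<2/R)\le e^4/R$.

The application probabilities of one group sum to at most $C$. For large $R$, there is therefore an outcome in which a fraction at least $\theta_0$ of the members lie in hit groups and satisfy (8) at their slot. Fix this outcome.

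*Step 4: combs.* For such a member, $\langle v,\xi+D'\rangle=t_0\langle v,z\rangle$ with $t_0\in h_s\mathbb Z$ and $|t_0|\le2R^2\omega\le1$. Since $\rho\le h_{s+1}$, (8) gives
$$|\langle u,\xi+D_i-t_0z\rangle|\le Rh_{s+1}+3R\rho\le4Rh_{s+1}.$$
Hence there is $t_1\in\tau\mathbb Z$ with $|t_1|\le4R^2h_{s+1}$ such that $w=\xi+D_i-(t_0+t_1)z$ satisfies $|\langle u,w\rangle|\le R\tau$. For small $\omega_0$ we also have
$$|Tw|\ge2/R-R\omega-6R^3\omega\ge1/R.$$
Thus $w\ne0$ and $|\langle u,w\rangle|\le R^2\tau|Tw|$.

Write $t_1=t_2-t_3$, with $t_2\in f\tau\mathbb Z$ and $t_3\in\{0,\tau,\dots,(f-1)\tau\}$. Then $|t_2|\le5R^2h_{s+1}$ and
$$w=(g_i+D_i+t_3z)-(y_{sl}+(t_0+t_2)z).$$
Let $X$ contain all points of these two forms, with $t_0,t_2,t_3$ in the stated ranges. There are at most $Pf$ points of the first form. For each $(s,l)$, the points of the second form make a comb with at most $C(\omega/h_s)(h_{s+1}/(f\tau))=C\omega\beta/(f\tau)$ points. Since $\lambda a\omega\le1/(Pq)$, the size bound follows. ∎

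Nearly parallel vectors can violate (5). We handle them by dividing the list into clusters of different sizes.

**Lemma 6** *There are absolute constants $c_1,\theta\in(0,1)$ and $C_1\ge1$ with the following property. Let $p>1$, $\lambda\ge1$ and $0<\zeta\le1/2$ be real numbers with $\lambda\log(1/\zeta)\le c_1\log p$. For every list with $L\le K\le p\lambda L$, some set of at most $C_1p$ points defeats at least $\theta K$ members at level $C_1\zeta/(p^2\sqrt L)$.*

**Proof.** Put $\tau=\zeta/p^2$. Taking $c_1$ small ensures that $\lambda\le\log p$ and that $p$ exceeds any prescribed absolute constant.

*Normalization.* Perturb the unit vectors $b_k$ by at most $\tau/\sqrt L$ so that any $L$ of them are independent. This only affects $C_1$. Under this condition, Forster's theorem [18] provides an invertible $T$ for which $u_k=Tb_k/|Tb_k|$ satisfy
$$\sum_ku_ku_k^T=(K/L)I. \tag{9}$$
By polar decomposition and scaling, take $T$ symmetric with $\|T\|_F=1$.

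The mean of $|Tu_k|^2$ is $1/L$. Keep the indices with $|Tu_k|^2\le3/(2L)$, of which there are at least $K/3$. For these, $|Tb_k|=\langle Tu_k,b_k\rangle\le\sqrt{3/(2L)}$. Since $\langle b_k,Tw\rangle=|Tb_k|\langle u_k,w\rangle$, property (6) for $u_k$ implies that $TX$ defeats $b_k$ at level $C\tau/\sqrt L$. It remains to obtain (6) for a fraction $\theta_0$ of the kept vectors with $O(p)$ points.

*Clusters.* Let $J=\lceil\log_2(p\lambda)\rceil$. Call $j\in\{0,\dots,J\}$ *low* if $2^{7j/8}<\lambda$, and *high* otherwise. The index $J$ is high. For low $j$, put
$$\lambda_j=\lceil\lambda2^{-7j/8}\rceil,\qquad\beta_j=\zeta2^{-j/4}.$$
Set $\rho_0=\tau$. Let $\rho_{j+1}=3\rho_j\beta_j^{-\lambda_j}$ for low $j$, and $\rho_{j+1}=3\rho_j$ for high $j$. We have
$$\sum_{j\text{ low}}\lambda_j\log(1/\beta_j)\le C\lambda\log(1/\zeta)\le0.01\log p,$$
and consequently
$$3^j\tau\le\rho_j\le3^jp^{0.01}\tau. \tag{10}$$

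For $j=J,J-1,\dots,0$, remove groups of $2^j$ kept vectors of diameter at most $\rho_j$ for as long as possible. This partitions the kept vectors.

Suppose stage $j$ produces $N$ groups. Choosing one representative uniformly from each group and using (9) shows that some choice satisfies
$$\sum_{k\ne k'}\langle v_k,v_{k'}\rangle^2\le4^{-j}\cdot2^jN\cdot K/L\le Np\lambda2^{-j}\le N2^{J-j}. \tag{11}$$
We apply Lemma 5 to each stage separately, with $\rho=\rho_j$.

*Low stages.* Take $P=\lceil p2^{-j/8}\rceil$, $q=f=1$, $\beta=\beta_j$, $\omega=\rho_{j+1}/3$ and $\lambda_j$ rounds. Here $3^j\le\lambda^2$, so $P\lambda_j\omega\le4\lambda^3p^{-0.99}\le\omega_0$. Thus (4) holds. By (11), the first term in (5) contributes at most $N$.

Let $j<i\le J$. The groups whose representatives lie within $\rho_i/6$ of a given $v_k$ have a union of diameter at most $\rho_i$. They were all present when stage $i$ ended, so there are fewer than $2^{i-j}$ of them. In particular, no other representative lies within $\rho_{j+1}/6$ of $v_k$.

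Since $\omega/\rho_i\le3^{j-i}$, pairs at distance at most $\rho_J/6$ contribute at most
$$N\sum_{i>j}2^{i+1-j}\cdot6\cdot3^{j-i}=24N$$
to the second term in (5). By (11), the other pairs contribute at most $N2^{J-j}\cdot6\cdot3^{j-J}\le6N$. So (5) holds, and the number of points used is
$$O\big(P+p^22^{-j/4}/P\big)=O(p2^{-j/8}+1).$$

*High stages.* Take one round and
$$P=2^{J-j},\quad q=1/P,\quad\omega=\omega_0,\quad\beta=\rho_j/\omega_0,\quad f=\lfloor2^{7j/8}/\lambda\rfloor .$$
By (10), $f\tau\le\rho_j\le(2p\lambda)^{1.59}p^{-1.99}$. Hence $\beta\le1/2$ and (4) holds. By (11), the sum in (5) is at most $2N$.

The number of points used is $O(Pf+\rho_j/(f\tau))$. Here $Pf\le2p2^{-j/8}$. Since $\log_23-7/8<0.71$, we also have
$$\rho_j/(f\tau)\le2\lambda p^{0.01}(2p\lambda)^{0.71}\le p^{0.8}.$$
There are $O(\log p)$ stages, so all stages together use $O(p)$ points. ∎

**Proof of Theorem 2.** Put $\Lambda=\log n/\log(1/\eta)$. By Lemma 2 we may assume $K\ge L(n-1)$. Then $\log_2n\ge\Lambda\ge1/(2c_2)$, so $n$ is large when $c_2$ is small.

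Let $\alpha=\sqrt{1-\theta}$ and $\varepsilon=(1-\alpha)/(4C_1)$. Define
$$p_i=\alpha^i\varepsilon n,\qquad\lambda_i=\frac{\alpha^iK}{\varepsilon nL},\qquad\zeta_i=\frac{\eta\varepsilon^2\alpha^{2i}}{C_1}.$$
At step $i=0,1,\dots$, apply Lemma 6 with these parameters to the surviving vectors. By induction there are at most $\alpha^{2i}K=p_i\lambda_iL$ of them. Stop when $\lambda_i<1$ or fewer than $L$ survive. The level at every step is $\eta/(n^2\sqrt L)$.

We check the remaining hypothesis of Lemma 6. We have $\lambda_0\le c_2\Lambda/\varepsilon$. While $\lambda_i\ge1$, it follows that $p_i\ge\varepsilon n/\lambda_0\ge\sqrt n$. Since $i\alpha^i$ is bounded,
$$\lambda_i\log(1/\zeta_i)\le C\lambda_0\log(1/\eta)\le(Cc_2/\varepsilon)\log n\le c_1\log p_i$$
for sufficiently small $c_2$.

These steps use at most $C_1\sum_ip_i\le n/4$ points and leave at most $nL/4$ vectors. Lemma 2 defeats the rest with at most $n/4+2$ further points. Take the union of all these sets, and add points until it has exactly $n$ elements. ∎

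## 5. CONCLUSIONS

Under orthogonal mixing and (DAF), with $n,L\ge2$, the generic choice of weights in [1] can be replaced by an explicit list of $L(n-1)$ vectors that serves all source families. No shorter list does so. Guaranteeing a relative gap above $1/(2n^2\sqrt L)$ multiplies the optimal length by a factor of order $\log n$. For all smaller gaps, the optimal length is determined up to absolute constants. For larger gaps up to $n^{-2}$, with $n\ge4$, the bounds also differ by a constant in the exponent. We have not constructed explicit lists that attain the bounds with a prescribed gap.
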